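\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand\R{\mathbf{R}}
\newcommand\C{\mathbf{C}}
\newcommand\eps{\varepsilon}
\newcommand\cK{\mathcal{K}}
\newcommand\cP{\mathcal{P}}
\newcommand\cX{\mathcal{X}}
\newcommand\bi{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Weak Coherency for Discrete-to-Continuous Limits of Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

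\begin{document}
\maketitle

\begin{abstract}
The main theorem of Jaquard and Keriven states that a determinantal point process on $n$ iid points is ``weakly coherent'' with a continuous one whenever its kernel approaches the Gram matrix, either entrywise or in Frobenius norm and trace. We give a short proof, in which one identity for Kronecker powers handles both hypotheses. It needs no cycle decomposition and no induction, and it covers complex kernels under the second hypothesis, a case that had been left open.

We keep the original hypotheses and obtain explicit rates. These require two corrections to the printed ones: a constant must be squared and, under the second hypothesis, the effective rank of the kernel must appear. We show by counterexamples that both corrections are necessary.
\end{abstract}

\section{Introduction}

A determinantal point process (DPP) is a random set whose correlation functions are the principal minors of a kernel~\cite{macchi,soshnikov}. For Hermitian kernels its points repel each other, which makes it a good tool for summarizing a large data set by a few of its elements. The best variance guarantees, however, are known for DPPs on continuous spaces, while a subsampling algorithm has to choose among finitely many data points.

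Jaquard and Keriven~\cite{JK} connect the two settings through \emph{weak coherency}: the expected linear statistics of the discrete process should concentrate around those of the continuous one. Their main theorem derives this property from either of two approximation conditions on the discrete kernel. Each condition gets its own estimate on determinants, the second through the cycle structure of permutations and an induction on the length of the cycles. This suggests the following question.
\begin{quote}
\emph{Is there a single, elementary reason why both conditions are sufficient?}
\end{quote}

A small example shows where the difficulty lies. For even $n$, let $A$ be an $n\times n$ diagonal matrix with $n/2$ ones and $n/2$ zeros on its diagonal, and let $B=I-A$. The matrices $A/n$ and $B/n$ have the same trace and are at Frobenius distance $n^{-1/2}$, yet the DPPs they define live on disjoint halves of the data. A proof based on these two quantities must therefore use some property of the limiting kernel. The property we use is that its Gram matrices are nearly of bounded rank.

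\subsection{Contributions and outline}

Let $x_1,x_2,\dots$ be iid with law $\mu$ on a compact space, let $\mu_n$ be the empirical measure of the first $n$ points, and let $G_n=[\cK(x_i,x_j)]_{i,j=1}^n$ be the Gram matrix of a kernel $\cK$.

\begin{thm}[Weak coherency, informal]\label{th:intro}
Let $\cK$ be a continuous Hermitian DPP kernel and let $K_n$ be random Hermitian $n\times n$ DPP kernels, real or complex. Suppose that one of the following tends to $0$ in probability:
\begin{enumerate}[label=\roman*)]
\item $\max_{i,j}|[K_n-G_n]_{i,j}|$;
\item $\frac1n\max\left(\|K_n-G_n\|_F,\ |\tr(K_n-G_n)|\right)$.
\end{enumerate}
Then $\mathrm{DPP}(K_n,\mu_n)$ is weakly coherent with $\mathrm{DPP}(\cK,\mu)$.
\end{thm}

This is the main theorem of~\cite{JK} (theorems 1.1 and 4.1 there), without the restriction to real kernels in \emph{ii)}. The proof rests on one observation. An expected $r$-point statistic is a linear function of the Kronecker power $K_n^{\otimes r}$, so it can be controlled by any suitable norm that is multiplicative on Kronecker products. The maximum norm is such a norm, which settles \emph{i)}. The trace norm is another, and positivity turns \emph{ii)} into convergence in trace norm.

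Theorem 4.1 of~\cite{JK} also displays an explicit rate. That formula is false as printed, so we prove a corrected one (theorem~\ref{th:main}) and show that each correction is forced. Remark~\ref{rem:compare} gives the exact comparison.

\subsubsection{Outline}
\begin{itemize}
\item Section~\ref{sect:background} fixes the setting and states the textbook facts that we use.
\item Section~\ref{sect:main} contains the detailed theorem and its entire proof.
\item Section~\ref{sect:sharp}, which the proof does not need, contains the two counterexamples.
\end{itemize}

\subsection{Related work}

\subsubsection{The original argument}
The only earlier argument for the theorem that we know of is that of~\cite{JK}. We keep its split into a kernel error and a measure error, and its use of McDiarmid's inequality for the latter. For the maximum norm, our lemma~\ref{lem:tensor} is their Leibniz-and-telescoping estimate in tensor notation.

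Their treatment of \emph{ii)} has a gap. It relies on \cite[lemma 4.10]{JK}, which for $r=1$ asserts that
\[
\textstyle\sum_i|A_{i,i}-B_{i,i}|\le\max\left(\|A-B\|_F,\ |\tr A-\tr B|\right).
\]
On the example above this reads $n\le\sqrt n$. The problem is the first step in the proof of that lemma, where an absolute value is moved outside the sum over indices. We use no result of~\cite{JK}.

\subsubsection{Limits of DPPs and the trace norm}
On a fixed space, Soshnikov~\cite[theorem 5]{soshnikov} obtains convergence of DPPs from weak convergence of the kernels and convergence of their local traces. He first upgrades these to trace-norm convergence, by a Gr\"umm-type theorem~\cite[theorem 2.20]{simon}. Our treatment of \emph{ii)} is a finite, quantitative version of this strategy. Telescoping tensor powers in trace norm is a standard way to prove the continuity of Fredholm determinants (see~\cite[section XIII.17]{RS}). Lemma~\ref{lem:trace} is a variant of inequalities known for quantum states: Coles, Cerezo and Cincio~\cite{CCC} bound the trace distance by the Frobenius distance when one state has low rank, and Gu\c{t}\u{a}, Kahn, Kueng and Tropp~\cite{GKKT} use an operator-norm analogue with a spectral tail term.

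\subsubsection{Other discrete-to-continuous results}
Variance bounds are transferred from continuous to discrete DPPs in~\cite{BGL} for orthogonal polynomial ensembles, and in~\cite{TGBG} for general projection kernels. Both works analyze a particular construction of the discrete kernel, whereas theorem~\ref{th:intro} applies to any kernel close to $G_n$.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. For $\bi=(i_1,\dots,i_r)\in[n]^r$ and an $n\times n$ matrix $A$, we set $x_\bi=(x_{i_1},\dots,x_{i_r})$ and $A_\bi=[A_{i_a,i_b}]_{a,b=1}^r$. The Kronecker power $A^{\otimes r}$ is indexed by $[n]^r$ and has entries $[A^{\otimes r}]_{\bi,\mathbf j}=\prod_a A_{i_a,j_a}$. The Frobenius norm is $\|\cdot\|_F$. Probabilities $\mathbb P$ are taken over the points $x_i$ and the matrices $K_n$, whose joint law is otherwise arbitrary.

\section{Background on DPPs and weak coherency}\label{sect:background}

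\subsection{Continuous and discrete processes}\label{sect:setting}

The setting is that of \cite[theorem 4.1]{JK}. The space $\cX$ is compact, Hausdorff and second countable, $\mu$ is a Borel probability measure on it, the $x_i$ are iid with law $\mu$, and $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. Discarding a null event, we assume that all $x_i$ lie in $\supp\mu$. The kernels satisfy the Macchi-Soshnikov conditions:
\begin{itemize}
\item $\cK:\cX^2\to\C$ is continuous and Hermitian, and its integral operator on $L^2(\mu)$ has spectrum in $[0,1]$;
\item $K_n$ is a random Hermitian $n\times n$ matrix with spectrum in $[0,n]$.
\end{itemize}
They define $\cP=\mathrm{DPP}(\cK,\mu)$ and $\cP_n=\mathrm{DPP}(K_n,\mu_n)$, the latter being viewed as a random set of indices.

For a bounded measurable $\varphi_r:\cX^r\to\R$, let $\Phi^{(\varphi_r)}$ denote the expected sum of $\varphi_r$ over the $r$-tuples of distinct elements of a sample. By the definition of a DPP,
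\begin{align*}
\Phi^{(\varphi_r)}(\cP)&=\int_{\cX^r}\varphi_r\,\rho_r\,d\mu^{\otimes r},
&\text{where}\quad \rho_r(y_1,\dots,y_r)&=\det[\cK(y_a,y_b)]_{a,b=1}^r,\\
\Phi^{(\varphi_r)}(\cP_n)&=\Phi_n(K_n),
&\text{where}\quad \Phi_n(A)&=\frac1{n^r}\sum_{\bi\in[n]^r}\varphi_r(x_\bi)\det A_\bi .
\end{align*}

\begin{definition}[Weak coherency~\cite{JK}]
We say that $\cP_n$ is \emph{weakly coherent} with $\cP$, with rate $N$, if for all $r\ge1$, all bounded measurable $\varphi_r$, all $\delta\in(0,1)$ and all $\eps>0$,
\[
n\ge N(\delta,\eps,\varphi_r)\ \Rightarrow\ \mathbb P\left(\left|\Phi^{(\varphi_r)}(\cP_n)-\Phi^{(\varphi_r)}(\cP)\right|\ge\eps\right)\le\delta .
\]
\end{definition}

\subsection{Classical tools}\label{sect:tools}

\subsubsection{Two matrix norms}
For a $d\times d$ matrix $M$, let $\|M\|_{\max}$ be the largest modulus of an entry, and let $\|M\|_{\tr}$ be the \emph{mean} of the $d$ singular values, that is, the trace norm divided by $d$. Both norms are unchanged by a permutation of the columns, both satisfy $\|M\otimes M'\|=\|M\|\,\|M'\|$, and
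\begin{equation}\label{eq:diag}
\max_i|M_{i,i}|\le\|M\|_{\max},\qquad \frac1d\sum_i|M_{i,i}|\le\|M\|_{\tr}.
\end{equation}
For $\|\cdot\|_{\tr}$, these three facts are read off the singular value decomposition, with the Cauchy-Schwarz inequality for the last one.

\subsubsection{Mercer's theorem}
Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the nonzero eigenvalues of the integral operator of $\cK$, and let $\psi_j$ be corresponding continuous orthonormal eigenfunctions. Mercer's theorem (\cite{mercer}, see also \cite[chapter XI]{DS}) states that
\begin{equation}\label{eq:mercer}
\cK(x,y)=\sum_j\lambda_j\psi_j(x)\overline{\psi_j(y)}\qquad\text{uniformly on }(\supp\mu)^2 .
\end{equation}
In particular $G_n$ is positive semi-definite, and for every $t>0$ the \emph{effective rank}
\[
k(t)=\min\Big\{k\ge0\ :\ \sum_{j>k}\lambda_j|\psi_j(x)|^2\le t\ \text{ for all }x\in\supp\mu\Big\}
\]
is finite. It depends only on $\cK$, $\mu$ and $t$.

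\subsubsection{McDiarmid's inequality}
If a real function of $n$ independent variables changes by at most $b$ when any one variable is changed, then it differs from its expectation by more than $s$ with probability at most $2\exp(-2s^2/(nb^2))$~\cite{mcdiarmid}.

\section{Weak coherency from concentration of the kernels}\label{sect:main}

To treat the two hypotheses together, we attach to each a discrepancy $Z_n$, a norm $\|\cdot\|$, an exponent $p$ and a tolerance $\eta$:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c|c}
\text{case}&Z_n&\|\cdot\|&p&\eta(t)\\ \hline
i)&\|K_n-G_n\|_{\max}&\|\cdot\|_{\max}&1&t\\
ii)&\frac1n\max\left(\|K_n-G_n\|_F,\ |\tr(K_n-G_n)|\right)&\|\cdot\|_{\tr}&\infty&t\big/\big(2+4\sqrt{k(t/4)}\big)
\end{array}
\]

\begin{thm}[Theorem~\ref{th:intro} with rates]\label{th:main}
In the setting of section~\ref{sect:setting}, and in either case i) or ii), suppose that for all $\delta\in(0,1)$ and $t>0$ there is a number $N_K(\delta,t)$ such that
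\begin{equation}\label{eq:hyp}
n\ge N_K(\delta,t)\ \Rightarrow\ \mathbb P(Z_n\ge t)\le\delta .
\end{equation}
Then $\cP_n$ is weakly coherent with $\cP$, with rate
\begin{equation}\label{eq:rate}
N(\delta,\eps,\varphi_r)=\max\left(N_K\Big(\frac\delta4,\eta(\cK_\infty)\Big),\ N_K\Big(\frac\delta4,\eta\Big(\frac\eps c\Big)\Big),\ \frac{18r^2\beta^2\log(4/\delta)}{\eps^2}\right).
\end{equation}
Here $\beta=\|\varphi_r\|_\infty\max\rho_r$, and $\cK_\infty$ and $c$ are any positive numbers with
\[
\cK_\infty\ge\max_{i,j\in[n]}|\cK(x_i,x_j)|,\qquad c\ge2^r(r\times r!)\,\|\varphi_r\|_{L^p(\mu_n^{\otimes r})}\,\cK_\infty^{r-1}.
\]
\end{thm}

Since $\cK$ and $\varphi_r$ are bounded, $\cK_\infty$ and $c$ can be chosen deterministic and independent of $n$. As in~\cite{JK}, we also allow them to depend on the sample. The statement we prove covers both choices: for each $n$, with probability at least $1-\delta$, if $n\ge N(\delta,\eps,\varphi_r)$ then the error is less than $\eps$.

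\begin{rem}[Comparison with the printed rate]\label{rem:compare}
With the same $\beta$ and $c$, the rate displayed in \cite[theorem 4.1]{JK} is
\begin{equation}\label{eq:printed}
\max\left(N_K\Big(\frac\delta4,\cK_\infty\Big),\ N_K\Big(\frac\delta4,\frac\eps c\Big),\ \frac{2^{r+5}\beta\log(4/\delta)}{\eps^2},\ \frac{C_r}\eps\right),
\end{equation}
where $C_r=2^{r+1}(\mu^{\otimes r}(\supp\varphi_r)\beta+\beta^2)$. We do not need the last term, and $18r^2\le2^{r+5}$ for all $r$. Only two differences therefore go against us.
\begin{enumerate}
\item We have $\beta^2$ in the third term. The missing square appears to be a misprint, and proposition~\ref{prop:beta} shows that it is needed.
\item In case \emph{ii)} only, we have $\eta(t)$ in place of $t$. When $\cK$ has finite rank, this costs a constant factor. In general no constant factor is enough, and $\eta$ cannot even be multiplied by $40$ (proposition~\ref{prop:rank}).
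\end{enumerate}
\end{rem}

\begin{proof}[Proof of theorem~\ref{th:main}]
Following~\cite{JK}, we insert the Gram matrix:
\[
\left|\Phi^{(\varphi_r)}(\cP_n)-\Phi^{(\varphi_r)}(\cP)\right|\le\underbrace{\left|\Phi_n(K_n)-\Phi_n(G_n)\right|}_{E_n^K}+\underbrace{\big|\Phi_n(G_n)-\Phi^{(\varphi_r)}(\cP)\big|}_{E_n^\mu}.
\]
By corollary~\ref{cor:kernel} and proposition~\ref{prop:measure} below, outside an event of probability at most $\delta/4+\delta/2$, the inequality $n\ge N(\delta,\eps,\varphi_r)$ implies that the \emph{kernel error} $E_n^K$ is less than $\eps/2$ and that the \emph{measure error} $E_n^\mu$ is at most $\eps/2$.
\end{proof}

\subsection{Bounds for the kernel error}

\subsubsection{One estimate for both norms}

\begin{lem}\label{lem:tensor}
In both cases, for all complex $n\times n$ matrices $A$ and $B$,
\[
|\Phi_n(A)-\Phi_n(B)|\le(r\times r!)\,\|\varphi_r\|_{L^p(\mu_n^{\otimes r})}\max(\|A\|,\|B\|)^{r-1}\,\|A-B\| .
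\]
\end{lem}

\begin{proof}
The norm is multiplicative on Kronecker products, so the matrix
\[
M=A^{\otimes r}-B^{\otimes r}=\sum_{a=1}^rA^{\otimes(a-1)}\otimes(A-B)\otimes B^{\otimes(r-a)}
\]
satisfies $\|M\|\le r\max(\|A\|,\|B\|)^{r-1}\|A-B\|$. Writing $\bi\circ\sigma=(i_{\sigma(1)},\dots,i_{\sigma(r)})$, the Leibniz formula gives
\[
\Phi_n(A)-\Phi_n(B)=\sum_{\sigma\in\mathfrak S_r}\sgn(\sigma)\ \frac1{n^r}\sum_{\bi\in[n]^r}\varphi_r(x_\bi)\,M_{\bi,\bi\circ\sigma}.
\]
For fixed $\sigma$, the entries $M_{\bi,\bi\circ\sigma}$ form the diagonal of a column permutation of $M$. By~\eqref{eq:diag}, each of the $r!$ terms thus has modulus at most $\|\varphi_r\|_{L^p(\mu_n^{\otimes r})}\|M\|$.
\end{proof}

\subsubsection{From Frobenius norm and trace to trace norm}

\begin{lem}\label{lem:trace}
For every $t>0$, the matrix $D=G_n-K_n$ satisfies
\[
\|D\|_{\tr}\le\frac{|\tr D|+2\sqrt{k(t)}\,\|D\|_F}{n}+2t .
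\]
\end{lem}

\begin{proof}
Cutting~\eqref{eq:mercer} after $k=k(t)$ terms gives $G_n=L+R$, where $L$ has rank at most $k$ and $R$ is positive semi-definite with $\tr R\le nt$. Let $s$ be the sum of the positive eigenvalues of $D$, so that $n\|D\|_{\tr}=2s-\tr D$, and let $V$ be the span of the corresponding eigenvectors. As $V\cap\ker L$ has codimension at most $k$ in $V$, there is an orthonormal basis $(v_j)$ of $V$ with $Lv_j=0$ for $j>k$. For these $j$ we have $v_j^*Dv_j\le v_j^*Rv_j$, because $K_n$ is positive semi-definite. Hence, by the Cauchy-Schwarz inequality,
\[
s=\sum_jv_j^*Dv_j\le\sum_{j\le k}\|Dv_j\|_2+\sum_{j>k}v_j^*Rv_j\le\sqrt k\,\|D\|_F+nt .\qedhere
\]
\end{proof}

\begin{cor}[Kernel error]\label{cor:kernel}
Assume~\eqref{eq:hyp}. With probability at least $1-\delta/4$, if $n$ is at least the first two terms of~\eqref{eq:rate}, then $E_n^K<\eps/2$.
\end{cor}

\begin{proof}
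In both cases, $Z_n<\eta(t)$ implies $\|K_n-G_n\|<t$: this is trivial in case \emph{i)}, and is lemma~\ref{lem:trace} at $t/4$ in case \emph{ii)}. The events $\{Z_n\ge u\}$, for those $u$ with $N_K(\delta/4,u)\le n$, are nested, so their union has probability at most $\delta/4$. Outside it, the condition on $n$ gives $\|K_n-G_n\|<\min(\cK_\infty,\eps/c)$. Moreover $\|G_n\|\le\cK_\infty$ for both norms, as $\|G_n\|_{\tr}=\tr(G_n)/n$. Thus $\|K_n\|\le2\cK_\infty$, and lemma~\ref{lem:tensor} yields $E_n^K\le\frac c2\|K_n-G_n\|<\frac\eps2$.
\end{proof}

\subsection{Bounds for the measure error}

\begin{prop}[Measure error]\label{prop:measure}
With probability at least $1-\delta/2$,
\[
E_n^\mu\le3r\beta\sqrt{\frac{\log(4/\delta)}{2n}},
\]
which is at most $\eps/2$ when $n$ is at least the third term of~\eqref{eq:rate}.
\end{prop}

\begin{proof}
The quantity $\Phi_n(G_n)$ is the average over $\bi\in[n]^r$ of the terms $(\varphi_r\rho_r)(x_\bi)$, which lie in $[-\beta,\beta]$. A term with distinct indices has expectation $\Phi^{(\varphi_r)}(\cP)$. The other terms vanish, and their proportion is at most $\min(1,r^2/(2n))\le r/\sqrt{2n}$. The expectation of $\Phi_n(G_n)$ is therefore within $r\beta/\sqrt{2n}$ of $\Phi^{(\varphi_r)}(\cP)$.

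Each $x_j$ occurs in a proportion at most $r/n$ of the terms, so McDiarmid's inequality applies with $b=2r\beta/n$. With probability at least $1-\delta/2$, it places $\Phi_n(G_n)$ within $2r\beta\sqrt{\log(4/\delta)/(2n)}$ of its expectation. We add the two bounds and use $\log(4/\delta)\ge1$.
\end{proof}

The proof of theorem~\ref{th:main} is now complete.

\section{Sharpness of the rates over $[0,1]$}\label{sect:sharp}

We now justify the two corrections of remark~\ref{rem:compare}. In both examples $\mu$ is the Lebesgue measure on $\cX=[0,1]$, the kernels are real, $r=1$ and $\cK_\infty=\max|\cK|$.

\subsection{Dependence on $\beta$}

\begin{prop}\label{prop:beta}
The rate~\eqref{eq:printed} can fail even when $K_n=G_n$.
\end{prop}

\begin{proof}
Take $\cK\equiv1$ and $K_n=G_n$, so that~\eqref{eq:hyp} holds with $N_K\equiv1$. For an integer $\beta$, let $\varphi_1$ equal $\beta$ on $[0,1/2]$ and $-\beta$ elsewhere. With $\delta=1/4$ and $\eps=1/\beta$, the rate~\eqref{eq:printed} is $O(\beta^3)$, so $n=\beta^4$ exceeds it for large $\beta$. The error equals $\beta|S_n|/n$, where $S_n$ is a sum of $n$ independent uniform signs, and it is at least $\eps$ exactly when $|S_n|\ge\sqrt n$. By the central limit theorem, the probability of this event tends to $0.317\ldots>\delta$.
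\end{proof}

\subsection{Dependence on the effective rank}

Let $\psi_1,\psi_2,\dots$ be real continuous functions with disjoint supports and unit norm in $L^2(\mu)$. Set
\[
\lambda_1=\frac14,\qquad\lambda_{j+1}=\frac{\lambda_j}{2\|\psi_{j+1}\|_\infty^2}\le\frac{\lambda_j}2,\qquad\cK(x,y)=\sum_{j\ge1}\lambda_j\psi_j(x)\psi_j(y).
\]
The series converges uniformly, so $\cK$ satisfies the conditions of section~\ref{sect:setting}. Furthermore $\cK_\infty\ge1/4$, and $k(\lambda_m/2)\le m$ for all $m$ because the supports are disjoint. Let $\varphi_1$ equal $(-1)^j$ on the support of $\psi_j$, and $1$ elsewhere. The value of $c$ given in~\cite{JK} is then $2$.

\begin{prop}\label{prop:rank}
For this $\cK$ and this $\varphi_1$, the rate~\eqref{eq:printed} is not valid in case ii), whatever constant is used for $c$. Neither is the rate~\eqref{eq:rate} with $c=2$ if $\eta$ is replaced by $40\eta$.
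\end{prop}

\begin{proof}
Fix an even $m\ge8$, and put $\eps=m\lambda_m/2$ and $u=4\eps/\sqrt m$. Both are at most $1/4\le\cK_\infty$, since $\lambda_m\le2^{-m-1}$. The vectors $w_j=(\psi_j(x_i))_{i\in[n]}$ are orthogonal and $G_n=\sum_j\lambda_jw_jw_j^*$, so that
\[
H_n=G_n+\lambda_m\sum_{j=1}^m(-1)^jw_jw_j^*
\]
is positive semi-definite. By the law of large numbers, almost surely $\|w_j\|_2^2/n\to1$ for each $j$, and
\begin{gather*}
\frac{\tr H_n}n\to\sum_j\lambda_j\le\frac12,\qquad\frac{\tr(H_n-G_n)}n\to0,\qquad\frac{\|H_n-G_n\|_F}n\to\sqrt m\,\lambda_m=\frac u2,\\
\Phi_n(H_n)-\Phi^{(\varphi_1)}(\cP)\to m\lambda_m=2\eps .
\end{gather*}
Hence, for every large $n_0$, the following event has probability greater than $1/2$: the spectrum of $H_{n_0}$ lies in $[0,n_0]$, its discrepancy from $G_{n_0}$ in the sense of \emph{ii)} is less than $u$, and $\Phi_{n_0}(H_{n_0})-\Phi^{(\varphi_1)}(\cP)\ge\eps$.

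Define $K_{n_0}=H_{n_0}$ on this event, and $K_n=G_n$ in all other cases. Then~\eqref{eq:hyp} holds with $N_K(\delta,t)=1$ for $t\ge u$, and $N_K(\delta,t)=n_0+1$ for $t<u$. If a rate of the form~\eqref{eq:rate} or~\eqref{eq:printed} evaluates $N_K$ only at tolerances $t\ge u$, it does not depend on $n_0$. It therefore fails at $n=n_0$ and $\delta=1/2$ once $n_0$ is large.

This applies to~\eqref{eq:printed} as soon as $m\ge16c^2$, since then $\eps/c\ge u$. It also applies to~\eqref{eq:rate} with $c=2$ and $40\eta$ in place of $\eta$. Indeed $\eps/8\ge\lambda_m/2$ gives $k(\eps/8)\le m$, and as $\eta$ is increasing,
\[
40\,\eta(\cK_\infty)\ge40\,\eta(\eps/2)\ge\frac{40\,\eps}{4+8\sqrt m}\ge u .\qedhere
\]
\end{proof}

\section{Discussion and perspectives}

The two criteria of~\cite{JK} are instances of one Lipschitz estimate, lemma~\ref{lem:tensor}, which also explains why their constants differ only by the exchange of $L^1$ and $L^\infty$. The effective rank enters solely through lemma~\ref{lem:trace}. If one can verify~\eqref{eq:hyp} directly for $Z_n=\|K_n-G_n\|_{\tr}$, the same proof gives~\eqref{eq:rate} with $p=\infty$ and $\eta(t)=t$.

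\subsubsection*{The three examples of Jaquard and Keriven}
The orthogonal polynomial and harmonic ensembles of \cite[sections 5 and 6]{JK} invoke case \emph{i)}, where only the power of $\beta$ changes. The random graphs of \cite[section 7]{JK} invoke case \emph{ii)}. Their kernel estimate does imply weak coherency, by theorem~\ref{th:main}, but the rate obtained in this way involves the effective rank of the connectivity kernel.

\subsubsection*{Non-Hermitian kernels}
A comment following \cite[theorem 4.1]{JK} mentions non-Hermitian kernels, which lie outside the hypotheses of that theorem. Our proof of case \emph{i)} uses no symmetry, and applies to them whenever the processes exist. Our proof of case \emph{ii)} uses that $K_n$ is positive semi-definite, and we make no claim beyond that setting.

\begin{thebibliography}{99}

\bibitem{BGL}
R.~Bardenet, S.~Ghosh and M.~Lin (2021).
Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD.
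\emph{Advances in Neural Information Processing Systems} \textbf{34}.

\bibitem{CCC}
P.~J. Coles, M.~Cerezo and L.~Cincio (2019).
Strong bound between trace distance and Hilbert-Schmidt distance for low-rank states.
\emph{Phys. Rev. A} \textbf{100}, 022103. arXiv:1903.11738.

\bibitem{DS}
N.~Dunford and J.~T. Schwartz (1963).
\emph{Linear Operators, Part II: Spectral Theory}. Interscience.

\bibitem{GKKT}
M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng and J.~A. Tropp (2020).
Fast state tomography with optimal error bounds.
\emph{J. Phys. A} \textbf{53}, 204001.

\bibitem{JK}
H.~Jaquard and N.~Keriven (2026).
Statistical consistency of discrete-to-continuous limits of determinantal point processes.
arXiv:2603.01670, version of March 2026.

\bibitem{macchi}
O.~Macchi (1975).
The coincidence approach to stochastic point processes.
\emph{Adv. in Appl. Probab.} \textbf{7}, 83--122.

\bibitem{mcdiarmid}
C.~McDiarmid (1989).
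On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.

\bibitem{mercer}
J.~Mercer (1909).
Functions of positive and negative type, and their connection with the theory of integral equations.
\emph{Philos. Trans. Roy. Soc. London Ser. A} \textbf{209}, 415--446.

\bibitem{RS}
M.~Reed and B.~Simon (1978).
\emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press.

\bibitem{simon}
B.~Simon (1979).
\emph{Trace Ideals and Their Applications}. Cambridge University Press.

\bibitem{soshnikov}
A.~Soshnikov (2000).
Determinantal random point fields.
\emph{Russian Math. Surveys} \textbf{55}, 923--975. arXiv:math/0002099.

\bibitem{TGBG}
H.-S. Tran, P.~Gupta, R.~Bardenet and S.~Ghosh (2026).
State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives.
arXiv:2605.13127.

\end{thebibliography}

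\end{document}
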